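# A Short Proof of the Expected Rank Bound for Expert Voting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose the average Footrule distance from $m$ votes to an unknown true ranking is at most $t$. Jaffer, Mohanty and Wang start from a ranking that also meets this bound and pick a random candidate from a suitable prefix. They bound the expected true rank of that candidate by $3\sqrt{\alpha/m}$, where $\alpha\le mt$ is a computable bound on the noise in the prefix. We give a shorter proof that tracks a single number, the sum of the positions of the prefix. With $\beta=\sqrt{2\alpha/m}$, we show that the output is the best candidate if $\beta<1$, and otherwise has expected rank at most $(3\beta+1)/2$. This implies their bound whenever it is at least 1, the smallest possible rank. If any admissible starting ranking is allowed, our bound is attained for every positive integer $\beta$.

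## 1 Introduction and related work

A panel of experts ranks some candidates. There is a correct ranking, and we know only that the experts are, on average, within distance $t$ of it. Procaccia, Shah and Zick [PSZ16] introduced this model and studied how well the whole ranking can be recovered. Jaffer, Mohanty and Wang [JMW17] asked for just one good candidate. For the Footrule distance, their main result (Theorem 2.2 there) bounds the expected rank of a randomly selected candidate in terms of the noise near the top of the list. The bound is always $O(\sqrt t)$.

Their proof is the only earlier one we know. It determines the length of the selected prefix and bounds the noise of two rankings on that prefix. It then deduces a bound on a restricted Footrule distance between the two rankings, and converts this, position by position, into a bound on expected rank.

Our observation is that the expected rank depends only on the *sum* of the true positions in the prefix, and the votes determine this sum up to a known error. A one-line inequality shows this, and the theorem follows by comparing two numbers. We use no distance between the output ranking and the truth, no formula for the maximum Footrule distance, and no approximation guarantee from [PSZ16].

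The algorithm, the use of medians to bound noise, the use of the prefix's minimality, and the idea of comparing two rankings through the votes all come from [JMW17]. Medians were used for Footrule aggregation earlier, for instance in [DKNS01]. The average position that we use as a reference point is the Borda score, up to an affine change.

One correction to the statement is unavoidable. Ranks start at 1, so the bound $3\sqrt{\alpha/m}$ cannot hold when $\alpha/m<1/9$. We prove it in every other case, and in this case we prove that the output is the best candidate. Our argument also replaces the last display of the original proof, which uses
$$\frac{\lceil\beta\rceil+1}{2}+\frac{\beta^2}{\lceil\beta\rceil}\le\frac{3\beta}{2},$$
an inequality that fails for positive integers $\beta$.

## 2 Algorithms and Upper Bounds

### 2.1 Background and Motivation

There are $n$ candidates and $m$ voters. A ranking $\pi$ gives each candidate $j$ a distinct position $\pi_j\in\{1,\dots,n\}$, with 1 the best. Voter $i$ puts candidate $j$ in position $q_{ij}$. Call $\pi$ *consistent* if its average Footrule distance to the votes is at most $t$, that is,
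$$\sum_{j=1}^n\sum_{i=1}^m|\pi_j-q_{ij}|\le mt .$$
Throughout, the true ranking $r^*$ is assumed to be consistent.

Let $s_j$ be a median of $q_{1j},\dots,q_{mj}$, so that $x=s_j$ minimizes $\sum_i|x-q_{ij}|$. For a set $P$ of candidates, define
$$\alpha_P=mt-\sum_{j\notin P}\sum_{i=1}^m|s_j-q_{ij}|,\qquad \pi(P)=\sum_{j\in P}\pi_j,\qquad b(P)=\frac1m\sum_{j\in P}\sum_{i=1}^m q_{ij}.$$
The quantity $\alpha_P$ is the noise bound of [JMW17]. It is at most $mt$ and does not decrease as $P$ grows. It turns out to be an error bar for the voters' estimate $b(P)$ of $\pi(P)$.

**Lemma 2.1.** *For every consistent ranking $\pi$ and every set $P$, we have $|\pi(P)-b(P)|\le\alpha_P/m$.*

*Proof.* In the definition of consistency, move the absolute value outside the sum over $P$, and replace $\pi_j$ by $s_j$ outside $P$:
$$mt\ \ge\ \Big|\sum_{j\in P}\sum_i(\pi_j-q_{ij})\Big|+\sum_{j\notin P}\sum_i|s_j-q_{ij}|\ =\ m\,|\pi(P)-b(P)|+mt-\alpha_P.\qquad\square$$

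In particular, $\alpha_P\ge0$.

### 2.2 The algorithm and its analysis

**Algorithm 1** (Algorithm 2 of [JMW17]).

1. List the candidates in the order of a consistent ranking $\sigma$.
2. Let $P^*$ be the shortest nonempty prefix with $|P^*|\ge\sqrt{2\alpha_{P^*}/m}$. If no prefix passes this test, let $P^*$ be the whole list.
3. Output a uniformly random member of $P^*$.

In [JMW17], $\sigma$ comes from a minimax procedure. Its consistency is one of the two properties stipulated there, and is the only one we need. The fallback in step 2 can occur only when $t>n^2/2$.

**Theorem 2.2.** *Let $R$ be the true rank of the output of Algorithm 1, and let $\beta=\sqrt{2\alpha_{P^*}/m}$. If $\beta<1$, then $R=1$. If $\beta\ge1$, then*
$$\mathbf E[R]\le\frac{3\beta+1}{2}\le2\beta<3\sqrt{\frac{\alpha_{P^*}}{m}} .$$
*In particular, $\mathbf E[R]\le\max\{1,\,3\sqrt{\alpha_{P^*}/m}\}$ in all cases.*

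*Proof.* If no prefix passes, then $R\le n<\beta$ and we are done. Otherwise $k=|P^*|$ satisfies $\beta\le k\le\beta+1$, because either $k=1$ or the prefix of length $k-1$, whose $\alpha$ is no larger, failed the test.

By Lemma 2.1, both $r^*(P^*)$ and $\sigma(P^*)=k(k+1)/2$ lie within $\beta^2/2$ of $b(P^*)$. Hence
$$\mathbf E[R]=\frac{r^*(P^*)}{k}\ \le\ \frac{k+1}{2}+\frac{\beta^2}{k}\ =\ \frac{3\beta+1}{2}-\frac{(k-\beta)(2\beta-k)}{2k}.\tag{1}$$
If $\beta<1$, then $k=1$ and (1) gives $R\le1+\beta^2<2$, so $R=1$. If $\beta\ge1$, then $\beta\le k\le2\beta$, so the subtracted term is nonnegative. Finally, $2\beta=\sqrt{8\alpha_{P^*}/m}$. $\square$

**Corollary 2.3.** *The output of Algorithm 1 has expected rank at most $\max\{1,3\sqrt t\}$.*

*Proof.* Use $\alpha_{P^*}\le mt$ in Theorem 2.2. $\square$

This completes the proof of the main result of [JMW17] and its corollary. The next two remarks show that summing positions also simplifies the algorithm.

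**Remark 2.4 (sorting suffices).** By Lemma 2.1, a uniformly random member of any nonempty set $P$ has expected rank at most
$$U(P)=\frac{b(P)+\alpha_P/m}{|P|}=\frac1{|P|}\Big(\frac{\alpha_\emptyset}{m}+\sum_{j\in P}u_j\Big),\qquad\text{where }\ u_j=\frac1m\sum_i\big(q_{ij}+|s_j-q_{ij}|\big).$$
To minimize $U$, sort the candidates by increasing $u_j$ and try the $n$ prefixes. Lemma 2.1 applied to $\sigma$ gives $U(P^*)\le(k+1)/2+\beta^2/k$, where $k=|P^*|$. So a random member of the minimizing set obeys the bound in (1) for every consistent $\sigma$, although no such $\sigma$ is ever computed.

**Remark 2.5 (one voter suffices for the worst case).** Consider this variant of random dictatorship [Gib77]. Choose a voter $i$ uniformly at random, and output a uniformly random candidate among that voter's top $k=\lfloor\sqrt t\rfloor+1$. If $k>n$, output anyone, since every rank is then at most $\sqrt t$.

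The differences $r^*_j-q_{ij}$ sum to zero over $j$, so the positive ones add up to half the Footrule distance from vote $i$ to $r^*$. Averaging over $i$, the expected rank for $k\le n$ is at most
$$\frac{k+1}{2}+\frac{t}{2k}\le\sqrt t+1 .$$
This is at most $3\sqrt t$ when $t\ge1/4$. Unlike Theorem 2.2, this bound does not improve when the noise lies far down the list.

## 3 Lower bounds and Tightness

The shorter proof loses nothing, as long as step 1 may return any consistent ranking.

**Theorem 3.1.** *For every integer $k\ge1$ there are two votes, a bound $t$, and consistent rankings $\sigma$ and $r^*$ for which Algorithm 1 has $\beta=k$ and $\mathbf E[R]=(3\beta+1)/2$.*

*Proof.* Take $n=2k$ and $t=k^2$. Let $\sigma$ be the identity, and obtain $r^*$ from it by exchanging candidates $j$ and $j+k$ for every $j\le k$. Let the two votes be $\sigma$ and $r^*$. They are at distance $2k^2$, so both are consistent.

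Every candidate has $\sum_i|s_j-q_{ij}|=k$. The prefix $P$ of length $\ell$ therefore has $\alpha_P=2k^2-(2k-\ell)k=\ell k$, and it passes the test exactly when $\ell\ge k$. Thus $P^*=\{1,\dots,k\}$ and $\beta=k$. The true ranks of its members are $k+1,\dots,2k$, whose average is $(3k+1)/2$. $\square$

This shows that the analysis is tight for Algorithm 1. It does not exclude a better bound for a particular choice of $\sigma$, or for another algorithm.

## 4 Conclusion and further directions

All consistent rankings give a set $P$ the same total position, up to an error of $2\alpha_P/m$. Applying this to the top of one consistent ranking yields the theorem of [JMW17].

Lemma 2.1 uses the medians only to bound the noise outside $P$ from below, so it holds with any other valid lower bound in their place. It would be interesting to know whether the sorting rule of Remark 2.4, or a version with a stronger noise bound, comes within a constant factor of the best possible guarantee on every profile.
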